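# Two-edge connected subgraph polytopes one edge beyond series-parallel graphs

Claude

*Autonomous unpublished manuscript*

#### Abstract

Mahjoub proved that the trivial and cut constraints describe the two-edge connected spanning subgraph polytope of a series-parallel graph. We show how badly this can fail when one edge is added. We give explicit planar graphs with $m$ edges, outerplanar after the deletion of one edge, for which the polytope has facets with coefficients $2^{\Omega(m)}$ and the cut relaxation has Chvátal rank $m^{2-o(1)}$. The exponent 2 is the largest possible for a polytope in the unit cube. The graphs may be taken to be cubic Halin graphs with some edges doubled, or to be simple. For fixed $\delta>0$ and large $m$, the rank remains at least $m^{2-\delta}$ even after adding all valid inequalities with integer coefficients of absolute value at most $2^{m^{1-\delta}}$.

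Keywords: Two-edge connected graphs; Series-parallel graphs; Halin graphs; Facets; Chvátal rank

## 1. Introduction and notation

All graphs are finite and undirected. Parallel edges are allowed, and loops are discarded. Call an edge set $F$ of a graph $G=(V,E)$ a *solution* if $(V,F)$ is two-edge connected, and let $\operatorname{TECP}(G)$ be the convex hull of the incidence vectors $x^F$ of the solutions. These vectors are the integer points of the polytope $P(G)$ given by the *trivial* and *cut* constraints

$$0\le x(e)\le 1\quad (e\in E),\qquad x(\delta(W))\ge 2\quad(\emptyset\ne W\subsetneq V). \tag{1.1}$$

Here $\delta(W)$ is the set of edges leaving $W$.

Mahjoub [10] proved that $\operatorname{TECP}(G)=P(G)$ if $G$ is series-parallel. Equality fails for $K_4$, and this led him to the odd-wheel inequalities. Barahona and Mahjoub [1] showed that inequalities of this kind complete the description for Halin graphs. In both classes, therefore, the facets have 0–1 coefficients and follow from (1.1) by at most one round of Chvátal–Gomory cuts. The graphs with $\operatorname{TECP}(G)=P(G)$ were studied further in [8,11], and other facets for general graphs appear in [2].

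The graph $K_4$, like every wheel, becomes series-parallel when a suitable edge is deleted. One might hope that all graphs with this property have a description of the same simple kind. We show that they do not, even if they differ from a Halin graph only by parallel edges. Our results are the following.

* For every $k\ge1$, one such graph with $2k+2$ nodes has a facet whose nonzero coefficients are $1,2,4,\dots,2^{k-1}$ (Theorem 2.2).
* For an explicit family of such graphs, $P(G)$ has Chvátal rank $m^{2-o(1)}$, where $m=|E|$ (Theorem 4.2 and Corollary 4.3). Deleting one edge brings the rank down to 0.

The best earlier lower bound on the rank of $P(G)$ that we know of is linear in the number of nodes. It follows from the bound of Chvátal, Cook and Hartmann [4] for the subtour relaxation of the traveling salesman problem, which is a face of $P(K_n)$. For arbitrary polytopes in $[0,1]^m$, Eisenbrand and Schulz [7] proved an upper bound of $O(m^2\log m)$, recently improved to $O(m^2)$ by Del Pia [5]. Rothvoß and Sanità [12] attained rank $\Omega(m^2)$ with the convex hull of a partly random knapsack polytope and one fractional point.

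From [12] we take the idea of following a point along a segment towards the integer hull, and of bounding its progress by showing that a normal vector has no good approximation by short integer vectors. Here the relaxation is prescribed, and the normal vector must be realized in a very restricted graph. We construct it from blocks that multiply a coefficient by $(1+2^{-j})^{\pm1}$. In place of randomness we use a recursive majority argument with Fermat numbers, in the spirit of Chinese remaindering with errors [9].

Section 2 introduces the graphs and gives the facets. Section 3 constructs the blocks, and Section 4 proves the rank bound. We end this section with further definitions.

For a polytope $Q$, let $Q'$ be the set of points of $Q$ that satisfy $cx\ge\lceil\min_{y\in Q}cy\rceil$ for every integer vector $c$. Put $Q^{(0)}=Q$ and $Q^{(i+1)}=(Q^{(i)})'$. The *Chvátal rank* [3] of $Q$ is the least $i$ for which $Q^{(i)}$ is the convex hull of the integer points of $Q$.

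We say that $G$ *reduces* to $H$ if $H$ arises from $G$ by deleting edges and contracting two-edge connected subgraphs. Fix the variables of the contracted edges at 1, and those of the other edges outside $H$ at 0. This identifies $\operatorname{TECP}(H)$ with a face of $\operatorname{TECP}(G)$.

## 2. The polytope TECP(G) of a closed ladder

A *closed ladder* of length $k\ge1$ has nodes $s,t,u_1,\dots,u_k,v_1,\dots,v_k$. Put $u_0=v_0=s$ and $u_{k+1}=v_{k+1}=t$. The edges are:

* for $0\le i\le k$, one or two *upper* edges $u_iu_{i+1}$ and one or two *lower* edges $v_iv_{i+1}$, which together form *cell* $i$;
* for $1\le i\le k$, one *rung* $u_iv_i$, which lies between cells $i-1$ and $i$;
* one edge $st$.

A closed ladder is planar. Without $st$ it is outerplanar, hence series-parallel. Its underlying simple graph is a cubic Halin graph, formed by a tree and the cycle $sv_1\cdots v_kts$ through the leaves of that tree. We write $L_k$ for the closed ladder in which all upper and lower edges are doubled. It has $5k+5$ edges. By contracting the triangle $u_kv_kt$, repeating, and deleting edges, we see that $L_k$ reduces to every closed ladder of length at most $k$.

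Given an edge set $F$, let $a_i$ and $b_i$ be the numbers of its upper and lower edges in cell $i$. These are the *entries* of $F$. The *distance* between two entries is the number of rungs of $F$ between their cells. If $st\in F$, two distinct entries are *related* when both are upper or both are lower. If $st\notin F$, any two distinct entries are related.

**Lemma 2.1.** *An edge set $F$ of a closed ladder is a solution if and only if*

(a) *any two related entries $p,q$ at distance $d$ satisfy $p+q+d\ge2$; and*

(b) *no two zero entries are at distance 0.*

**Proof.** The dual of the underlying simple plane graph consists of a path, with one node for each cell, and two adjacent nodes $\varphi^+,\varphi^-$ joined to every node of the path. Give each dual edge a length equal to the number of edges of $F$ that it crosses. Thus $\varphi^+\varphi^-$ has length $z=x^F(st)$. Minimal cuts correspond to dual cycles, so $F$ is a solution exactly when every dual cycle has length at least 2.

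Cycles through exactly one of $\varphi^+,\varphi^-$ give the conditions $p+q+d\ge2$ for entries on the same side. Cycles through the edge $\varphi^+\varphi^-$ give $p+q+d+z\ge2$ for entries on opposite sides. Together these conditions are equivalent to (a) and (b). Any other cycle consists of two paths from $\varphi^+$ to $\varphi^-$, and the conditions give each path length at least $2-z\ge1$. $\square$

Condition (a) says that an entry related to a zero entry must be 2 if they are at distance 0, and positive if they are at distance 1.

Let $H_k$ be the closed ladder of length $k$ in which exactly the upper edges of cells $1,\dots,k-1$ are doubled. For $1\le i\le k$, let $E_i$ consist of cell $i$ and the rung $u_iv_i$.

**Theorem 2.2.** *The inequality*

$$\sum_{i=1}^k2^{i-1}x(E_i)\ \ge\ 2^{k+1}-2 \tag{2.1}$$

*defines a facet of the full dimensional polytope $\operatorname{TECP}(H_k)$.*

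For $k=1$ this is the inequality for $K_4$ given in [10].

**Proof.** Let $F$ be a solution. Put $x_i=x^F(u_iv_i)$ and $\sigma_i=x_i+a_i+b_i-2$. For validity we must show that $\sum_{i=1}^k 2^{i-1}\sigma_i\ge0$. By (b), $\sigma_i\ge-1$. Since $v_l$ has degree three, $x_l=0$ implies $b_{l-1}=b_l=1$. Hence $\sigma_i=-1$ only if $(x_i,a_i,b_i)=(0,0,1)$.

For such an $i$, let $j<i$ be the largest index with $x_j=1$, or let $j=0$ if there is none. Then $b_j=\dots=b_{i-1}=1$, and (a) gives $a_j=\dots=a_{i-1}=2$. As $a_0\le1$, we have $j\ge1$. So $(\sigma_j,\dots,\sigma_i)=(2,1,\dots,1,-1)$, and $\sum_{l=j}^i2^{l-1}\sigma_l=0$. Each interval $[j,i]$ obtained in this way has only its last term negative, so these intervals are disjoint. They contain all the negative terms, which proves validity.

The graph $H_k$ is 3-edge connected. Thus $E$ and all sets $E-e$ are solutions, and the polytope is full dimensional. Suppose that $cx$ is constant on the solutions that are tight for (2.1). It suffices to show that $c$ is proportional to the left-hand side of (2.1).

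We describe solutions containing $st,su_1,sv_1$ by their triples $(x_i,a_i,b_i)$, $1\le i\le k$. For $1\le j\le k+1$, let $U_j$ have the triple $(0,1,1)$ for $i<j$, followed alternately by $(1,0,1)$ and $(1,1,0)$. Define $V_j$ in the same way, with $(1,1,0)$ coming first. By Lemma 2.1 these are solutions, and they are tight.

The sets $U_{k+1}-st$, $U_1-sv_1$ and $V_1-su_1$ are tight solutions too. So $c$ vanishes on these three edges. Comparing $U_j$ with $V_{j+1}$, and $V_j$ with $U_{j+1}$, shows that all edges of $E_j$ have the same coefficient $c_j$. (When cell $j$ has two upper edges, either may be used in $V_{j+1}$.) Finally, for $j<k$, replace triples $j$ and $j+1$ of $U_{j+1}$ by $(1,2,1)$ and $(0,0,1)$. The result is a tight solution, so $c_{j+1}=2c_j$. $\square$

Restricting a linear system to a face gives the following consequence.

**Corollary 2.3.** *If $G$ reduces to $H_k$, every linear description of $\operatorname{TECP}(G)$ contains an inequality with two nonzero coefficients in the ratio $2^{k-1}$.*

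## 3. Valid inequalities with prescribed ratios

### 3.1. Blocks

Fix $j\ge0$, and put $\tau=2^j$ and $y_i=2^{j-i}$ for $0\le i\le j$. The *block* $\Gamma_j$ consists of $j+4$ consecutive cells of a closed ladder and the rungs between them. The table gives the names of its edges and their weights $w$. Cells are numbered within the block.

| Cell | Upper edges | Lower edges | Rung to the right |
|---|---|---|---|
| left guard | two of weight $0$ | $g:\ 2\tau$ | weight $0$ |
| $0$ | $e_0,e_0':\ 2\tau$ each | $f_0:\ 4\tau$ | $r_0:\ 2\tau$ |
| $1\le i\le j$ | $e_i,e_i':\ 2y_i$ each | $f_i:\ 0$; $\ f_i':\ y_i$ | $r_i:\ \tau+y_i$ |
| $j+1$ | $e_{j+1}:\ 2\tau+2$ | $f_{j+1}:\ \tau-1$; $\ f'_{j+1}:\ \tau+1$ | weight $0$ |
| right guard | $h:\ 2\tau+2$ | two of weight $0$ | |

The *core* consists of cells $0,\dots,j+1$ and the rungs $r_0,\dots,r_j$. We call $g$ and $h$ the *guard edges*. Note that $w(h)=(1+2^{-j})w(g)$. Let

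$$S=\{e_0,\dots,e_{j+1},f_0,\dots,f_{j+1}\}.$$

**Lemma 3.1.** *Let $F$ be a solution of a closed ladder containing $\Gamma_j$.*

(i) *The weight of $F$ in the block is at least $w(S)$.*

(ii) *If $st\notin F$, the weight of $F$ in the core is at least $w(S)$.*

**Proof.** Write $x=x^F$. For $0\le i\le j$ put

$$A_i=\min_{0\le l\le i}\bigl(a_l+x(r_l)+\dots+x(r_i)\bigr),$$

and define $B_i$ in the same way from the entries $b_l$. By Lemma 2.1(a),

$$A_{i-1}+a_i\ge2,\qquad B_{i-1}+b_i\ge2\qquad(1\le i\le j+1).$$

(i) The common node of $g$ and $f_0$ has degree three, so $x(g)\ge1-x(f_0)$. Likewise $x(h)\ge1-x(e_{j+1})$. Lower the weight of $f_0$ to $2\tau$ and that of $e_{j+1}$ to 0. By these two inequalities, it suffices to show that the new weight of $F$ in the core is at least the new weight of $S$. Let $\sigma_i$ be the new weight of $F$ minus that of $S$, counted on cells $0,\dots,i$ and rungs $r_0,\dots,r_i$.

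**Claim 1.** *For $0\le i\le j$,*

$$
\sigma_i\ge\begin{cases}
-\tau-y_i&\text{always},\\
-2y_i&\text{if }B_i\ge1,\\
0&\text{if }A_i\ge1,\ B_i\ge1,\\
\tau-y_i&\text{if }A_i\ge1,\ B_i\ge2.
\end{cases}
$$

*Proof of Claim 1.* We have $\sigma_0=2\tau(a_0+b_0+x(r_0)-2)$, $a_0+b_0\ge1$ and $y_0=\tau$. This gives the case $i=0$.

Let $i\ge1$ and $y=y_i$, so that $y_{i-1}=2y\le\tau$. Let $\sigma'$, $A'=\min(A_{i-1},a_i)$ and $B'=\min(B_{i-1},b_i)$ be the three quantities before $r_i$ is counted. Then $\sigma'\ge\sigma_{i-1}+2y(a_i-1)$, with a further $y$ on the right if $b_i=2$. We first check the four bounds for $\sigma',A',B'$.

* Suppose $B'\ge1$. If $a_i=2$, then $\sigma'\ge-4y+2y$. Otherwise $A_{i-1}\ge1$, so $\sigma'\ge0-2y$. In both cases $\sigma'\ge-2y\ge-\tau-y$.
* If $A',B'\ge1$, then $\sigma'\ge\sigma_{i-1}\ge0$.
* If $A'\ge1$ and $B'\ge2$, then $\sigma'\ge(\tau-2y)+y$.
* Suppose $B'=0$. Then $A'\ge1$ by Lemma 2.1(b). If $B_{i-1}=0$, then $b_i=2$ and $\sigma'\ge(-\tau-2y)+y$. If $b_i=0$, then $B_{i-1}\ge2$ and $\sigma'\ge\tau-2y\ge0$.

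If $r_i\notin F$, we are done. Otherwise $\sigma_i=\sigma'+\tau+y\ge0$. Moreover $B_i\ge2$ implies $B'\ge1$, and hence $\sigma_i\ge\tau-y$. This proves the claim.

Since $a_{j+1}\le1$, we have $A_j\ge1$. According as $b_{j+1}=0,1,2$, cell $j+1$ contributes at least $-(\tau-1)$, $0$, $\tau+1$ to the difference of weights. As $y_j=1$ and $B_j\ge 2-b_{j+1}$, Claim 1 gives the respective lower bounds $\tau-1$, $0$, $-\tau-1$ on $\sigma_j$. This proves (i).

(ii) Now define $\sigma_i$ with the original weights, and put $C_i=\min(A_i,B_i)$. All entries are related, so $a_i+b_i\ge2$ in every cell, and $C_{i-1}+\min(a_i,b_i)\ge2$ for $1\le i\le j+1$.

**Claim 2.** *For $0\le i\le j$ we have $\sigma_i\ge-2y_i$. Moreover $\sigma_i\ge0$ if $C_i\ge1$, and $\sigma_i\ge\tau+y_i$ if $C_i\ge2$.*

*Proof of Claim 2.* Since $b_0\le1\le a_0$, we have $C_0=b_0+x(r_0)$. The case $i=0$ follows from

$$\sigma_0=2\tau(a_0+2b_0+x(r_0)-3)\ge2\tau(C_0-1).$$

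For $i\ge1$, define $y$ and $\sigma'$ as before, and let $C'=\min(C_{i-1},a_i,b_i)$. If $C'\ge1$, then $\sigma'\ge\sigma_{i-1}$. If $C_{i-1}=0$, then $a_i=b_i=2$ and $\sigma'\ge-4y+3y$. If $\min(a_i,b_i)=0$, then $C_{i-1}\ge2$ and $\sigma'\ge(\tau+2y)-2y$. Thus the three bounds hold for $\sigma'$ and $C'$. They remain true when $r_i$ adds $\tau+y$ to $\sigma'$ and 1 to $C'$. This proves the claim.

If $a_{j+1}=1$, then $C_j\ge1$ and $b_{j+1}\ge1$, so both $\sigma_j$ and the contribution of cell $j+1$ are nonnegative. If $a_{j+1}=0$, then $C_j\ge2$ and $b_{j+1}=2$. The total difference is then at least $(\tau+1)-(2\tau+2)+(\tau+1)=0$. $\square$

We next list some edge sets of the block, called *patterns*. Every pattern contains the six edges of weight 0 outside the core, and we omit these from the notation. Put $e'[l,i]=e'_l+\dots+e'_i$ and $f'[l,i]=f'_l+\dots+f'_i$, these being empty if $l>i$. The last column lists the entries $ab$ of the successive cells. A slash is a chosen rung, an exponent denotes repetition, and a star marks a guard edge that will be added later.

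| | Pattern | Range | Entries |
|---|---|---|---|
| P0 | $S$ | | $20/(11)^{j+2}/02$ |
| P1 | $S-e_i+e_i'$ | $0\le i\le j$ | $20/(11)^{j+2}/02$ |
| P2 | $S-e_0+r_0$ | | $20/01/(11)^{j+1}/02$ |
| P3 | $S-e_0+e'[1,i]+r_i+f'[i+1,j]-f_{j+1}$ | $0\le i\le j$ | $20/01\,(21)^i/(12)^{j-i}\,10/02$ |
| P4 | $S+g-f_0+f'[1,i]+r_i$ | $0\le i\le j$ | $21/10\,(12)^i/(11)^{j+1-i}/02$ |
| P5 | $S+g-f_0+f'[1,j+1]$ | | $21/10\,(12)^{j+1}/02$ |
| P6 | $S+g-f_0+f'[1,i-1]+r_{i-1}-e_i+r_i+f'[i+1,j]-f_{j+1}$ | $1\le i\le j$ | $21/10\,(12)^{i-1}/01/(12)^{j-i}\,10/02$ |
| P7 | $S+g-f_0+f'[1,j]+r_j-e_{j+1}+h$ | | $21/10\,(12)^j/01/12$ |
| P8 | $S-f_0+e_0'+r_0$ | | $2{*}/20/(11)^{j+1}/{*}2$ |
| P9 | $S-e_{j+1}+f'_{j+1}+r_j$ | | $2{*}/(11)^{j+1}/02/{*}2$ |

Every pattern has weight $w(S)$, because $y_1+\dots+y_i=\tau-y_i$ and $y_{i+1}+\dots+y_j=y_i-1$. The last column shows that P0–P7 satisfy conditions (a) and (b) within the block when $st$ is chosen.

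**Lemma 3.2.** *If a real weight function $c$ on $\Gamma_j$ gives all patterns the same weight, then $c(h)=(1+2^{-j})c(g)$.*

**Proof.** We write the name of an edge for its $c$-weight. Comparing P1 and P2 with P0 gives $e_i'=e_i$ and $r_0=e_0$. Comparing P8 with P4 for $i=0$ gives $g=e_0$.

Let $1\le i\le j$. Consecutive patterns P4 give $r_{i-1}-r_i=f_i'$. Consecutive patterns P3 then give $e_i=2f_i'$. From P3 for $i=0$, and from P6 compared with P4 for $i-1$, we get

$$e_i=r_i+f'[i+1,j]-f_{j+1}\qquad(0\le i\le j).$$

Subtracting consecutive equations yields $e_{i-1}-e_i=2f_i'=e_i$. Hence $e_j=2^{-j}e_0$, and $2r_i-e_i$ does not depend on $i$. It follows that $2r_j=e_0+e_j$.

Comparing P5 and P7 with P4 for $i=j$ gives $f'_{j+1}=r_j$ and $h=e_{j+1}$. Finally P9 gives $e_{j+1}=2r_j=(1+2^{-j})g$. $\square$

### 3.2. Chains of blocks

A *ratio of order* $j$ is one of the two numbers $(1+2^{-j})^{\pm1}$. To $1+2^{-j}$ we assign the block $\Gamma_j$. To its inverse we assign $\Gamma_j$ rotated by a half-turn, which exchanges left with right and upper with lower. By symmetry, Section 3.1 applies to rotated blocks. In either position the left guard edge is a lower edge and the right guard edge is an upper edge.

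Let $\rho=(\rho_1,\dots,\rho_n)$ be a word of ratios, and put $\rho_0=\rho_{n+1}=2$. Form a closed ladder $G(\rho)$ by placing the blocks of $\rho_0,\dots,\rho_{n+1}$ in this order, with a rung of weight 0 between consecutive blocks. Let $g_p$ and $h_p$ be the left and right guard edges of block $p$, and let $S_p$ be its copy of $S$. Multiply the weights in each block by a positive factor so that $w(h_p)=w(g_{p+1})$ for $0\le p\le n$. Put

$$w(st)=\sum_{p=0}^n w(h_p),\qquad K=w(st)+\sum_{p=0}^{n+1}w(S_p).$$

**Lemma 3.3.** *The inequality $wx\ge K$ is valid for $\operatorname{TECP}(G(\rho))$. Moreover, for every $J$ there is a constant $C>0$, independent of $n$, with the following property. If all ratios of $\rho$ have order at most $J$, there is a point $x^0\in\operatorname{TECP}(G(\rho))$ with $wx^0=K$ such that every valid inequality $cx\ge\beta$ satisfies*

$$\sum_{p=1}^n\bigl|c(g_{p+1})-\rho_p\,c(g_p)\bigr|\ \le\ C\,(cx^0-\beta). \tag{3.1}$$

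**Proof.** For solutions containing $st$, validity follows from Lemma 3.1(i). A solution without $st$ contains $h_p$ or $g_{p+1}$ for each $0\le p\le n$, by Lemma 2.1(a). For these solutions validity follows from Lemma 3.1(ii).

We use two types of edge sets of weight $K$. Both contain all rungs between blocks.

*Type 1.* Take $st$, and any of the patterns P0–P7 in each block. Entries in different blocks are at distance at least 2, except in two adjacent guards. There the distance is 1, and each pair of related entries includes a 2. So this is a solution.

*Type 0.* Omit $st$. Take P0, P8 or P9 in each block, and exactly one of $h_p,g_{p+1}$ for each $0\le p\le n$. We require that every block with P8 or P9 receives both its guard edges. Each zero entry then lies in a cell $20$ or $02$ that is at positive distance from all other cells. Any two such cells are at distance at least 2. So this too is a solution.

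Call two solutions $F,F'$ of weight $K$ a *pair with pieces* $d_1,\dots,d_l$ if $x^{F'}-x^F=\sum_i d_i$ and $x^F+\sum_{i\in I}d_i$ is the incidence vector of a solution for every $I$. Choosing $I=\{i:cd_i<0\}$ gives

$$\sum_i|cd_i|\ \le\ 2\Bigl(c\,\frac{x^F+x^{F'}}2-\beta\Bigr). \tag{3.2}$$

We select the following pairs. Put $M=4J+7$.

* List the patterns P0–P7 of each block as a sequence of length $M$, with repetitions if necessary. For each position in the list, pair the type 1 solution using P0 everywhere with the one using that position everywhere. There is one piece for each block.
* For each parity, take a type 0 solution using P0 everywhere in which all blocks $1\le p\le n$ of that parity have both guard edges. Pair it with the solution using P8 in those blocks, and also with the one using P9. There is one piece for each changed block.
* Among the type 0 solutions using P0 everywhere, pair the one containing $h_0,\dots,h_n$ with the one containing $g_1,\dots,g_{n+1}$. Each piece exchanges one $h_p$ for $g_{p+1}$.

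Let $x^0$ be the average of the midpoints of these $M+5$ pairs. By (3.2), the sum of $|cd|$ over all their pieces is at most $2(M+5)(cx^0-\beta)$.

For $1\le p\le n$, the difference between each pattern of block $p$ and P0 occurs as a piece. By Lemma 3.2, the linear form $c\mapsto c(h_p)-\rho_pc(g_p)$ vanishes whenever $cd=0$ for all these pieces. It is therefore a linear combination of these forms $cd$, with coefficients depending only on $\rho_p$. Also $c(g_{p+1})-c(h_p)=cd$ for a piece of the last pair. There are finitely many ratios of order at most $J$, so summing over $p$ gives (3.1). $\square$

## 4. The Chvátal rank of P(G)

### 4.1. A word of ratios

By (3.1), if a valid integer inequality has small slack at $x^0$, its coefficients nearly satisfy the recurrence $N_p=\rho_pN_{p-1}$. We now choose $\rho$ so that the first term of such an integer sequence is either small or very large.

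**Lemma 4.1.** *Fix an integer $\nu\ge3$, and put $J=2^{4\nu}$ and $\Phi=2^J+1$. For every sufficiently large integer $T$ there is a word $(\rho_1,\dots,\rho_n)$ of ratios of order at most $J$, with $n=O_\nu(T^2(4\nu)^T)$, such that the following holds. If $N_0,\dots,N_n$ are integers and*

$$D:=\sum_{p=1}^n|N_p-\rho_pN_{p-1}|<\nu^T/\Phi,$$

*then either $|N_0|\le\Phi^{T+1}D$ or $|N_0|\ge2^{T^2\nu^T}$.*

**Proof.** The Fermat numbers $\Phi_i=2^{2^i}+1$, $1\le i\le4\nu$, are pairwise coprime and at most $\Phi$. For $0\le l\le T$ put

$$\lambda_l=T^2\nu^l,\qquad \Lambda_l=\lambda_0+\dots+\lambda_l\le\tfrac32\lambda_l .$$

Let $q_{l,i}$ be the least power of $\Phi_i$ that is at least $2^{\lambda_l}$, and let $\theta_{l,i}=2^{\lambda_l}/q_{l,i}\in(1/\Phi,1]$. If $q_{l,i}=\Phi_i^{\,e}$, then $e\le\lambda_l$ and

$$\theta_{l,i}=(1+2^{-2^i})^{-e}\;2^{\lambda_l-e2^i}.$$

The numbers $2$ and $1/2$ are the ratios of order 0. So $\theta_{l,i}$ is a product of at most $(J+2)\lambda_l$ ratios of order at most $J$.

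Arrange these factors in a word $X_{l,i}$ as follows. As long as factors on both sides of 1 remain, take one below 1 if the current product is at least 1, and one above 1 otherwise. During this phase the product stays in $[1/2,2]$. Afterwards it moves monotonically to $\theta_{l,i}$. So all partial products lie in $[1/\Phi,2]$. Let $X_{l,i}^{-1}$ be the word of inverse factors in reverse order.

Let $W_{-1}$ be the empty word, and define

$$W_l=\bigl(X_{l,1}W_{l-1}X_{l,1}^{-1}\bigr)\cdots\bigl(X_{l,4\nu}W_{l-1}X_{l,4\nu}^{-1}\bigr).$$

By induction, $W_l$ has product 1 and its partial products lie in $[\Phi^{-l-1},2]$. We take $\rho=W_T$. Its length is

$$n\le\sum_{l=0}^T(4\nu)^{T-l+1}\,2(J+2)\lambda_l=O_\nu\bigl(T^2(4\nu)^T\bigr).$$

Put $R_p=\rho_1\cdots\rho_p$, with $R_0=1$, and $\mu_p=N_p/R_p$. Since $\mu_p-\mu_{p-1}=(N_p-\rho_pN_{p-1})/R_p$, we have

$$|\mu_p-\mu_{p'}|\le\Phi^{T+1}D<(\Phi\nu)^T\qquad\text{for all }p,p'. \tag{4.1}$$

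Call step $p$ *faulty* if $N_p\ne\rho_pN_{p-1}$. Each $\rho_p$ has denominator at most $\Phi$, so a faulty step contributes at least $1/\Phi$ to $D$. Call a copy of $W_l$ in the recursive construction *good* if it contains fewer than $\nu^l$ faulty steps. Then $W_T$ is good.

**Claim.** *If a good copy of $W_l$, $l\ge0$, starts at partial product $R$, there are an index $p$ and a set $I\subseteq\{1,\dots,4\nu\}$ with $|I|\ge3\nu$ such that $2^{\Lambda_l}R\mu_p$ is an integer multiple of $\prod_{i\in I}q_{l,i}$.*

*Proof of the claim.* A good copy of $W_0$ has no faulty step, so $\mu_p$ has a constant value $\mu$ along it. At the end of $X_{0,i}$ we have $N_p=R\theta_{0,i}\mu$. Hence $2^{\lambda_0}R\mu$ is an integer multiple of every $q_{0,i}$, and thus of their product.

Let $l\ge1$, and let $I$ be the set of $i$ for which the $i$-th copy of $W_{l-1}$ inside the given copy is good. Fewer than $\nu$ of these copies fail to be good, so $|I|\ge3\nu$. The $i$-th copy starts at partial product $R\theta_{l,i}$. For $i\in I$, induction gives an index $p_i$ and a set $I_i$ with $|I_i|\ge3\nu$ such that

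$$Y_i:=2^{\Lambda_l}R\mu_{p_i}=q_{l,i}\cdot2^{\Lambda_{l-1}}R\,\theta_{l,i}\,\mu_{p_i}$$

is an integer multiple of $q_{l,i}\prod_{u\in I_i}q_{l-1,u}$.

For $i,i'\in I$ we have $|I_i\cap I_{i'}|\ge2\nu$. So $Y_i-Y_{i'}$ is divisible by an integer that is at least $2^{2\nu\lambda_{l-1}}=2^{2\lambda_l}$. On the other hand, (4.1) and $\lambda_l\ge T^2$ give, for large $T$,

$$|Y_i-Y_{i'}|<2^{3\lambda_l/2}\cdot2(\Phi\nu)^T<2^{2\lambda_l}.$$

Thus all $Y_i$, $i\in I$, are equal. Their common value is divisible by each of the pairwise coprime numbers $q_{l,i}$, $i\in I$. This proves the claim.

Apply the claim to $W_T$, where $R=1$. If $\mu_p=0$, then (4.1) gives $|N_0|=|\mu_0|\le\Phi^{T+1}D$. Otherwise $|\mu_p|\ge2^{3\nu\lambda_T-\Lambda_T}\ge2^{2\lambda_T}$, and (4.1) gives $|N_0|\ge2^{\lambda_T}$. $\square$

### 4.2. The lower bound

**Theorem 4.2.** *For every $0<\delta<1$ and all sufficiently large $k$ the following holds. Let $G$ be $L_k$ or any graph that reduces to $L_k$. Let $Q\supseteq\operatorname{TECP}(G)$ be a polytope defined by inequalities $cx\ge\beta$ with $c$ integral and $\|c\|_\infty\le2^{k^{1-\delta}}$. Then*

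$$Q^{(i)}\ne\operatorname{TECP}(G)\qquad\text{for all } i\le k^{2-\delta}.$$

**Proof.** Fix $\nu\ge3$ with $\log\nu/\log(5\nu)>1-\delta/2$, and put $T=\lfloor\log k/\log(5\nu)\rfloor$. Throughout, $k$ is large in terms of $\delta$. In particular $\nu^T\ge k^{1-\delta/2}$.

Take $J,\Phi,\rho$ from Lemma 4.1 and $C,x^0$ from Lemma 3.3. The ladder $G(\rho)$ has at most $(n+2)(J+4)\le(5\nu)^T\le k$ cells. So $G$ reduces to $G(\rho)$, and we regard $x^0$ as a point of the corresponding face of $\operatorname{TECP}(G)$. Inequality (3.1) holds for every inequality valid for $\operatorname{TECP}(G)$, since restricting it to this face does not change its slack at $x^0$.

Let $x(\varepsilon)$ be obtained from $x^0$ by subtracting $\varepsilon$ from the coordinate $g_1$. For $\varepsilon>0$ this point keeps the fixed coordinates of the face and violates $wx\ge K$. So it lies outside $\operatorname{TECP}(G)$. Put

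$$\lambda=T^2\nu^T,\qquad\gamma=\frac{\nu^T}{C\Phi}\ge1,\qquad\varepsilon_i=2^{-\lambda/4}\Bigl(\frac{\gamma}{\gamma+1}\Bigr)^i .$$

For an inequality $cx\ge\beta$ we write $\sigma=cx^0-\beta$ and $N=c(g_1)$. The point $x(\varepsilon)$ violates it exactly when $\sigma<\varepsilon N$.

**Claim 1.** *Let $cx\ge\beta$ be valid for $\operatorname{TECP}(G)$, with $c$ integral and $N<2^\lambda$. If $x(\varepsilon)$ violates it for some $0<\varepsilon\le\varepsilon_0$, then $\sigma\ge\gamma$.*

*Proof of Claim 1.* We have $0\le\sigma<\varepsilon N$, so $N>0$. Suppose that $\sigma<\gamma$. By (3.1), the integers $N_p=c(g_{p+1})$, $0\le p\le n$, satisfy $D\le C\sigma<\nu^T/\Phi$. Since $N_0=N<2^\lambda$, Lemma 4.1 gives

$$N\le\Phi^{T+1}C\sigma\le\Phi^{T+1}C\varepsilon_0N<N.$$

This contradiction proves the claim.

Every defining inequality of $Q$ has $N\le2^{k^{1-\delta}}\le2^{\lambda/4}$. If $x(\varepsilon_0)$ violated one, Claim 1 would give $\gamma\le\sigma<\varepsilon_0N\le1$, which is impossible. Thus $x(\varepsilon_0)\in Q$.

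**Claim 2.** *If $x(\varepsilon_i)\in Q^{(i)}$ and $\varepsilon_i\ge2^{-\lambda/2}$, then $x(\varepsilon_{i+1})\in Q^{(i+1)}$.*

*Proof of Claim 2.* This step adapts [12, Lemma 3]. By convexity, $x(\varepsilon_{i+1})\in Q^{(i)}$. Suppose that it violates an inequality $cx\ge\beta$ with $c$ integral and $\beta=\lceil\min_{y\in Q^{(i)}}cy\rceil$. This inequality is valid for $\operatorname{TECP}(G)$. We have $\sigma<\varepsilon_{i+1}N$, while $cx(\varepsilon_i)>\beta-1$ gives $\varepsilon_iN<\sigma+1$. Hence

$$\sigma<\frac{\gamma}{\gamma+1}(\sigma+1),$$

that is, $\sigma<\gamma$. Consequently $N<(\gamma+1)2^{\lambda/2}<2^\lambda$. This contradicts Claim 1 and proves Claim 2.

Since $1+1/\gamma\le4^{1/\gamma}$, we have $\varepsilon_i\ge2^{-\lambda/2}$ for all $i\le\gamma\lambda/8$. For these $i$, the point $x(\varepsilon_i)$ lies in $Q^{(i)}\setminus\operatorname{TECP}(G)$. Finally,

$$\frac{\gamma\lambda}8=\frac{T^2\nu^{2T}}{8C\Phi}\ge k^{2-\delta}.\qquad\square$$

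Parallel edges can be avoided. For each pair of parallel edges of $L_k$, with ends $u,v$, add two nodes $u',u''$ and the triangle $uu'u''$, and replace one of the two edges $uv$ by $u''v$. Call the resulting simple planar graph $L_k^*$. It has $11k+11$ edges and reduces to $L_k$. The graph $L_k^*-st$ is outerplanar: the path $uu'u''v$ takes the place of $uv$ on the outer cycle, and $uu''$ and $uv$ become chords.

**Corollary 4.3.** *Let $G$ be $L_k$ or $L_k^*$, and let $m$ be its number of edges. Then $P(G-st)$ is integral, whereas $P(G)$ has Chvátal rank $m^{2-o(1)}$ as $k\to\infty$. Every linear description of $\operatorname{TECP}(G)$ with integer coefficients has a coefficient of absolute value $2^{\Omega(m)}$.*

**Proof.** The first assertion is [10, Theorem 2.1]. The lower bound on the rank is Theorem 4.2 with $Q=P(G)$. The upper bound holds because every polytope in $[0,1]^m$ has rank $O(m^2\log m)$ [7]. The last assertion follows from Corollary 2.3. $\square$

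**Remark 4.4.** Didi Biha and Mahjoub [6] showed that, for even $\kappa$, the trivial and cut constraints describe the $\kappa$-edge connected spanning subgraph polytope of a series-parallel graph. Our bounds apply to this polytope too. Add $(\kappa-2)/2$ new upper edges and as many new lower edges to every cell of $L_k$, and fix their variables at 1. In the proof of Lemma 2.1, each cycle of the first two kinds gains length $\kappa-2$. When these cycles have length at least $\kappa$, every other cycle has length at least $2(\kappa-1)\ge\kappa$. So the resulting face is a copy of $\operatorname{TECP}(L_k)$. The proofs of Corollary 2.3 and Theorem 4.2 use only such a face, and hence give the same lower bounds for every fixed even $\kappa$.

We do not know whether the rank of $P(L_k)$ is $\Omega(k^2)$, which would match the upper bound of [5] up to a constant factor.
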